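# The Optimal Error Exponent for Convex Approximations of Mixed-Integer Recourse Models with a Typical Real Recourse Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** For two-stage mixed-integer recourse models with an integer recourse matrix, Romeijnders, Schultz, van der Vlerk, and Klein Haneveld [*SIAM J. Optim.*, 26 (2016), pp. 426–447] give a convex approximation whose error is at most linear in the total variation $\theta$ of the underlying density. We determine how much of this bound survives for real matrices with $m\ge2$ rows. For almost every choice of the columns of the integer variables, every model with complete recourse and a dual feasible LP-relaxation has a convex approximation with uniform error $O(\theta^\kappa)$ for all $\kappa<2/m$. No convex approximation improves this exponent. To show this, we consider the $\ell_1$-distance to the nonnegative integer combinations of $m+r$ positive vectors, where $2\le r\le m$. For almost all such vectors and normal right-hand sides with covariance $\sigma^2I$, the recourse function is at distance $\sigma^{-r/m+o(1)}$ from the set of all convex functions. For $r=1$ this distance is $O(1/\sigma)$. The lower bounds combine the Brunn–Minkowski inequality with equidistribution in the space of lattices.

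**Key words.** stochastic programming, mixed-integer recourse, convex approximation, lower bounds, Diophantine approximation

**AMS subject classifications.** 90C15, 90C11, 11J83

## 1. Introduction

We study two-stage problems $\min\{cx+Q(Tx):x\in X\}$ with recourse function

$$Q(z):=\mathbb E_\omega[v(\omega-z)],\qquad z\in\mathbb R^m,$$

and second-stage value function

$$v(s):=\inf\{qy: Wy=s,\ y\in\mathbb Z_+^{n_2}\times\mathbb R_+^{n_3}\},\qquad s\in\mathbb R^m. \tag{1.1}$$

The random vector $\omega$ has a probability density function (pdf) $f$. We write $W=[A\ D]$, where $A$ holds the columns of the integer variables and $D$ those of the continuous variables.

In general $Q$ is not convex, and it is attractive to replace it by a nearby convex function. Error bounds for this approach were obtained for simple integer recourse in [5], and for totally unimodular recourse in [14, 15]. The work closest to ours is that of Romeijnders, Schultz, van der Vlerk, and Klein Haneveld [13]. For an arbitrary *integer* matrix $W$, they add a constant $\Gamma_k$ to each linear piece of the LP-relaxation of $v$. The resulting shifted LP-relaxation $\hat Q$ satisfies

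$$\|Q-\hat Q\|_\infty\le C\,\theta(f),\qquad \theta(f):=\sum_{i=1}^m\mathbb E_{\omega_{-i}}\big[|\Delta|f_i(\cdot\,|\,\omega_{-i})\big]. \tag{1.2}$$

Here $|\Delta|f_i(\cdot\,|\,\omega_{-i})$ is the total variation of the $i$th conditional density. Later work provides other approximations with bounds of this form [8], higher-order refinements for simple integer recourse [9], and explicit dependence on $q$ [2]. Kryeziu [7] obtains sharp constants for residuals that are centered on a box, and shows that convexity may prevent exact centering.

The integrality of $W$ looks harmless, since a rational matrix can be rescaled [2]. However, rescaling changes $C$, and the periodicity behind (1.2) can be lost for real data. In this paper we ask what accuracy is possible without this assumption. Our lower bounds concern

$$\delta(Q):=\inf\{\|Q-\hat Q\|_\infty:\ \hat Q:\mathbb R^m\to\mathbb R\text{ convex}\},$$

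so they apply to every convex approximation, including those tailored to $f$. They are proved for the integer goal programming model

$$v_A(s):=\min\{\|s-Ay\|_1: y\in\mathbb Z_+^{m+r}\}, \tag{1.3}$$

where $A\in\mathbb R^{m\times(m+r)}$ has positive entries. This is (1.1) with $D=[I\ \ {-I}]$, zero costs for the integer variables, and unit costs for the continuous ones.

For $m\ge2$ we obtain the following results.

- For every $D$, almost every $A$, and every $q$ such that (A1) and (A2) below hold, some convex approximation has error $O(\theta(f)^\kappa)$ for all $\kappa<2/m$ (Theorem 5.1).
- Let $\omega=\sigma\xi$, where $\xi$ has finite total variation and finite moments of all orders. For model (1.3) with $2\le r\le m$ and almost every positive $A$, we have $\delta(Q)=\sigma^{-r/m+o(1)}$ (Theorem 5.2). Hence the exponent $2/m$ is optimal. For bounded $\xi$ the linear bound fails even when $m=r=2$.
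- For $r=1$ and almost every positive $A$, the linear bound is attainable, although constant shifts of the LP-relaxation cannot beat the exponent $1/m$ (Example 5.3).
- For bounded $\xi$ and $r\ge2$, there are matrices for which $\delta(Q)$ tends to zero arbitrarily slowly. Moreover, convergence is not uniform over the rational matrices in any open set of positive matrices (Theorem 5.5).

Several of our tools are classical. The translation of Diophantine approximation into flows on lattices is due to Dani [3], and we use an equidistribution theorem in the form stated by Kleinbock, Shi, and Weiss [6]. Related methods have been applied to random Frobenius numbers [11], and typical integrality gaps of knapsack problems are studied in [1]. The quadrilateral in section 4 is a maximal lattice-free set in the sense of [10]. That irrational data may cause difficulties in integer programming has been known since Meyer [12]. To our knowledge, the distance to convexity for typical real matrices has not been determined before.

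Section 2 introduces the lattices that we need. Section 3 constructs the convex approximations, and section 4 gives a condition under which no convex approximation is accurate. The main results follow in section 5, and section 6 contains a discussion.

We work under three assumptions.

(A1) Problem (1.1) is feasible for every $s\in\mathbb R^m$.

(A2) The set $\{\lambda:\lambda W\le q\}$ is nonempty.

(A3) $\mathbb E\|\omega\|<\infty$ and $\theta(f)<\infty$.

Unmarked norms are Euclidean norms or the corresponding operator norms, and $\operatorname{pos}W$ is the cone generated by the columns of $W$. Constants $c,C>0$ may change from line to line. The quantity $\theta(f)$ is invariant under translations and is divided by $\sigma$ when $\omega$ is multiplied by $\sigma$. For every vector $a$ and every affine hyperplane $H$,

$$\int|f(x+a)-f(x)|\,dx\le\|a\|_\infty\theta(f),\qquad \mathbb P\{\operatorname{dist}(\omega,H)\le d\}\le\sqrt m\,d\,\theta(f). \tag{1.4}$$

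The first inequality follows by shifting one coordinate at a time. The second follows from [13, (4.1)].

## 2. Lattices associated with a real matrix

In this section $m,r\ge1$, $n=m+r$, and $A=[B\ N]\in\mathbb R^{m\times n}$ with $B$ nonsingular. We split $y=(y_B,y_N)$ accordingly. Lattices have full rank. The basic neighborhoods of a lattice $L$ consist of the lattices $gL$ with $g$ close to the identity.

**Definition 2.1.** For $t,h>0$ let

$$Sy:=(Ay/h,\ y_N/t)\in\mathbb R^m\times\mathbb R^r,\qquad L(A,t,h):=S\mathbb Z^n.$$

This lattice describes how integer vectors of size $t$ meet a target with accuracy $h$. Put

$$g_\tau:=\begin{pmatrix}e^{\tau/m}I_m&0\\0&e^{-\tau/r}I_r\end{pmatrix},\qquad u_\Theta:=\begin{pmatrix}I_m&\Theta\\0&I_r\end{pmatrix}.$$

Let $\mu$ be the $SL_n(\mathbb R)$-invariant probability measure on the lattices of covolume one. It gives positive mass to every nonempty open set.

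**Theorem 2.2** (see [6, (1.4) and Theorem 1.1]). *For almost every $\Theta\in\mathbb R^{m\times r}$, every continuous compactly supported function $\varphi$ on the lattices of covolume one satisfies*

$$\lim_{\tau_0\to\infty}\frac1{\tau_0}\int_0^{\tau_0}\varphi(g_\tau u_\Theta\mathbb Z^n)\,d\tau=\int\varphi\,d\mu .$$

**Definition 2.3.** The matrix $A$ is *typical* if its $m\times m$ minors are nonzero and, for every ordering of its columns, $\Theta=B^{-1}N$ satisfies the conclusion of Theorem 2.2.

A matrix $A$ has *type* $\kappa>0$ if there is a $C$ such that for all $t\ge1$ and all real vectors $w$, some integer vector $y$ satisfies

$$\|y-w\|\le Ct,\qquad\|A(y-w)\|\le Ct^{-\kappa}.$$

A matrix without rows has every type.

By Fubini's theorem, almost every $A$ is typical.

**Lemma 2.4.** *Let $A$ be typical.*

(i) *Let $h_0,\alpha>0$, and let $\mathcal O$ be an open set of lattices containing one of covolume $|\det B|h_0^{-m}$. For all large $t_0$ there is a $t\in[t_0,t_0^{1+\alpha}]$ with $L(A,t,h_0t^{-r/m})\in\mathcal O$.*

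(ii) *The matrix $A$ has every type $\kappa<r/m$.*

*Proof.* For $t=e^{\tau/r}$ we have

$$L(A,t,h_0t^{-r/m})=\operatorname{diag}(B/h_0,I_r)\,g_\tau u_\Theta\mathbb Z^n.$$

The lattices of covolume one that $\operatorname{diag}(B/h_0,I_r)$ maps into $\mathcal O$ form a nonempty open set. Apply Theorem 2.2 to a nonzero $\varphi\ge0$ supported in this set. Its integral along the orbit over $[\tau_0,(1+\alpha)\tau_0]$ is $\alpha\tau_0\int\varphi\,d\mu+o(\tau_0)$. This is eventually positive, which proves (i).

For (ii), take $h_0=1$ and a set $\mathcal O$ on which the covering radius is bounded. For $t$ as in (i) and any $w$, some $y\in\mathbb Z^n$ has $\|S(y-w)\|\le C$. Thus $\|y-w\|\le Ct_0^{1+\alpha}$ and $\|A(y-w)\|\le Ct_0^{-r/m}$. Bounded values of $t_0$ are covered by enlarging $C$. Hence $A$ has type $r/(m(1+\alpha))$. ∎

## 3. Convex approximation for real recourse matrices

We return to the general model (1.1). As in [13], we work on each linearity cone of the LP-relaxation $v_{LP}$ separately. The difference is that the shifts $\Gamma_k$ may now be convex functions.

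### 3.1. The approximating value function

We first check that the integrality gap is bounded for real data.

**Lemma 3.1.** *The cone $\operatorname{pos}D$ has an interior point $x_0$, and there is a $\beta>0$ with $0\le v-v_{LP}\le\beta$.*

*Proof.* By (A1), the countably many sets $Ay+\operatorname{pos}D$, $y\in\mathbb Z_+^{n_2}$, cover $\mathbb R^m$. So $x_0$ exists. Applying (A1) to $s-x_0$ shows that every $s$ is interior to one of these sets. Each $x\in\operatorname{pos}D$ can be generated by the continuous variables at cost at most $C\|x\|$. Hence $v$ is locally bounded above, and thus bounded above on $A[0,1]^{n_2}$.

Now round down the integer variables of an optimal LP solution. The remainder of the right-hand side lies in $A[0,1]^{n_2}$, so it can be generated at bounded cost. ∎

The function $v$ is measurable, being a countable infimum of lower semicontinuous functions. By (A1) and (A2), the dual feasible region is a polytope, with vertices $\lambda_1,\dots,\lambda_K$. Let $W^k=[A^k\ D^k]$ consist of the columns with zero reduced cost at $\lambda_k$. The cones

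$$\Lambda^k:=\operatorname{pos}W^k=\{s:v_{LP}(s)=\lambda_ks\}$$

are full-dimensional, have disjoint interiors, and cover $\mathbb R^m$. Let $\Lambda^k(d)$ be the set of centers of closed balls of radius $d$ contained in $\Lambda^k$. The function $e_k(s):=v(s)-\lambda_ks$ is the value of (1.1) for the reduced costs, and $0\le e_k\le\beta$ on $\Lambda^k$.

**Definition 3.2.** Let $m_k:=m-\operatorname{rank}D^k$, and let $\pi_k:\mathbb R^m\to\mathbb R^{m_k}$ be a linear surjection whose kernel is the column space of $D^k$. The *excess* of $\lambda_k$ is $r_k:=\dim\ker(\pi_kA^k)$.

Since $W^k$ has rank $m$, the matrix $\pi_kA^k$ has full row rank and $m_k+r_k$ columns. A nondegenerate dual vertex has excess zero.

**Lemma 3.3.** *Let $\Gamma_k:\Lambda^k\to[0,\beta]$, $k=1,\dots,K$, be convex, and put*

$$E_k(z):=\int_{\Lambda^k}\big(e_k(s)-\Gamma_k(s)\big)f(s+z)\,ds .$$

*There are a convex function $\hat v$ with $|v-\hat v|\le\beta$ and a constant $C$, both independent of $f$, such that $\hat Q(z):=\mathbb E_\omega[\hat v(\omega-z)]$ satisfies*

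$$|Q(z)-\hat Q(z)|\le\sum_{k=1}^K|E_k(z)|+C\theta(f).$$

*Proof.* By Hoffman's error bound for linear inequalities [4], there is a $c>0$ with $v_{LP}(s)-\lambda_ks\ge c\operatorname{dist}(s,\Lambda^k)$ for all $s$ and $k$. Put $R:=2\beta/c$. On $\Lambda^k(R)$ the subgradients of $\Gamma_k$ have norm at most $\beta/R=c/2$.

Let $\tilde\Gamma_k$ be the supremum of zero and all affine functions supporting $\Gamma_k$ at points of $\Lambda^k(R)$. It is convex and $c/2$-Lipschitz on $\mathbb R^m$. It is at most $\beta$ on $\Lambda^k$ and equals $\Gamma_k$ on $\Lambda^k(R)$. Define

$$\hat v(s):=\max_k\{\lambda_ks+\tilde\Gamma_k(s)\}.$$

The $l$th term is at most $v_{LP}(s)+\beta-(c/2)\operatorname{dist}(s,\Lambda^l)$. Thus $v_{LP}\le\hat v\le v_{LP}+\beta$, and the $k$th term attains the maximum on $\Lambda^k(R)$. So $v-\hat v=e_k-\Gamma_k$ on $\Lambda^k(R)$. The remaining points lie within distance $R$ of finitely many hyperplanes, and by (1.4) they contribute $O(\theta(f))$. ∎

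### 3.2. Choice of the shifts

The next lemma provides three choices of $\Gamma_k$. Part (ii) is the reason that our final exponent is $2/m$ rather than $1/m$.

**Lemma 3.4.** *For each $k$ the following statements hold, with $\Gamma_k$ and $C$ independent of $f$.*

(i) *For a suitable constant $\Gamma_k\in[0,\beta]$, we have $\|E_k\|_\infty\to0$ as $\theta(f)\to0$.*

(ii) *If $r_k\le1$, then $\|E_k\|_\infty\le C\theta(f)$ for a suitable convex $\Gamma_k:\Lambda^k\to[0,\beta]$.*

(iii) *If $\pi_kA^k$ has type $\kappa\in(0,1)$, then $e_k\le Cd^{-\kappa}$ on $\Lambda^k(d)$ for all $d\ge1$. Moreover, $\|E_k\|_\infty\le C\theta(f)^\kappa$ for $\Gamma_k=0$.*

*Proof.* We drop the index $k$ from $\Lambda,e,\Gamma,\pi,E$, and let $p$ be the number of columns of $A^k$. For measurable $\varphi:\Lambda\to[0,\beta]$ and $\|a\|\le d$,

$$\int_{\Lambda(d)}\varphi(s+a)f(s+z)\,ds=\int_\Lambda\varphi(s)f(s+z)\,ds+O(d\,\theta(f)). \tag{3.1}$$

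This follows from (1.4) and the inclusions $\Lambda(2d)\subset\Lambda(d)+a\subset\Lambda$.

Let $W'$ consist of the columns outside $W^k$, with reduced costs $\bar q>0$. Below, $y'$ ranges over the nonnegative vectors that satisfy the integer restrictions of these columns. For $u\in[0,1)^p$,

$$e(s-A^ku)=\inf\{\bar qy':\ y\ge0,\ y\in u+\mathbb Z^p,\ s-A^ky-W'y'\in\operatorname{pos}D^k\}. \tag{3.2}$$

Let $\bar e(s)$ be the average of (3.2) over $u$, and fix $d_0>\sup_u\|A^ku\|$.

(i) Let $a,a'\ge0$. Adding $A^ka+D^ka'$ to $s$ and $a$ to $y$ turns a solution of (3.2) for $u$ into one for $u+a$ modulo $\mathbb Z^p$. Therefore $\bar e(s+s')\le\bar e(s)$ for all $s'\in\Lambda$.

Put $\Gamma:=\inf_{\Lambda(d_0)}\bar e$. Given $\varepsilon>0$, choose $s_1\in\Lambda(d_0)$ with $\bar e(s_1)\le\Gamma+\varepsilon$. Then $\Gamma\le\bar e\le\Gamma+\varepsilon$ on $\Lambda(d)$ for $d=d_0+\|s_1\|$. By (3.1), $|E(z)|\le\varepsilon+O(d\,\theta(f))$.

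(ii) Write $\ker(\pi A^k)=\mathbb Rg$, with $g=0$ if $r_k=0$. Choose a linear map $J:\mathbb R^m\to\mathbb R^p$ with $\pi A^kJ=\pi$, and define the interval

$$I(s):=\{a\in\mathbb R:\ Js+ag\ge0,\ \ s-A^k(Js+ag)\in\operatorname{pos}D^k\}.$$

The graph of $I$ is a polyhedral cone, and $I(s)\neq\emptyset$ exactly when $s\in\Lambda$. Thus $I(s)+I(s')\subset I(s+s')$. The length $\ell(s)$ of $I(s)$ is either finite and concave on $\Lambda$, or infinite throughout $\Lambda$.

For $0\le\rho\le\beta$, the set $X_\rho:=\{W'y':\bar qy'\le\rho\}$ is compact and contains $0$. Problem (3.2) has a solution of cost at most $\rho$ if and only if

$$u\in J(s-x)+I(s-x)g+\mathbb Z^p\quad\text{for some }x\in X_\rho. \tag{3.3}$$

We next remove the dependence of the interval on $x$. Let $\mathbf 1$ denote an all-one vector, and put $s_0:=\nu W^k\mathbf 1$ with $\nu$ large. For $x\in\pm X_\beta$, the vector $x-A^kJx$ is bounded and lies in the column space of $D^k$. Hence $y=\nu\mathbf 1+Jx$ satisfies $y\ge0$ and $s_0+x-A^ky\in\operatorname{pos}D^k$. Writing $\nu\mathbf 1=Js_0+a_0g$, we get $a_0\in I(s_0+x)$. Consequently,

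$$I(s-s_0)+a_0\subset I(s-x)\subset I(s+s_0)-a_0,\qquad x\in X_\beta. \tag{3.4}$$

Let $\operatorname{vol}$ be the uniform probability measure on $\mathbb R^p/\mathbb Z^p$, and let $Y_\rho$ be the image of $-JX_\rho$ in this torus. Define

$$F(l):=\int_0^\beta\big(1-\operatorname{vol}(Y_\rho+[0,l]g)\big)\,d\rho,\qquad F(\infty):=\lim_{l\to\infty}F(l).$$

For $a>0$, translation invariance gives

$$\operatorname{vol}(Y_\rho+[0,l+a]g)-\operatorname{vol}(Y_\rho+[0,l]g)=\operatorname{vol}\big((Y_\rho+[0,a]g)\setminus(Y_\rho+[-l,0]g)\big).$$

The right-hand side is nonincreasing in $l$. So $F$ is nonincreasing and midpoint convex, hence convex. It follows that $\Gamma(s):=F(\ell(s))$ is convex on $\Lambda$, with values in $[0,\beta]$.

Let $d=d_0+\|s_0\|$ and $s\in\Lambda(d)$. The value of (3.2) is then at most $\beta$, so it equals the measure of the set of $\rho\in[0,\beta]$ for which (3.3) fails. Averaging over $u$ and using (3.4) yields

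$$\Gamma(s+s_0)\le\bar e(s)\le\Gamma(s-s_0).$$

Integrate against $f(s+z)$ over $\Lambda(d)$, and apply (3.1) to all three terms. This gives $E(z)=O(\theta(f))$.

(iii) Let $t\ge1$. We choose $C_1$ and $C_2$ large, and then $C_3$ large. For $s\in\Lambda(C_3t)$ we have $s-C_1t^{-\kappa}x_0-C_2tW^k\mathbf 1\in\Lambda$. Hence

$$s-C_1t^{-\kappa}x_0=A^kw+D^kw',$$

where all components of $w$ and $w'$ are at least $C_2t$. By the type condition there is an integer vector $y$ with

$$\|y-w\|\le Ct,\qquad A^k(w-y)=D^kw''+x,\qquad\|w''\|\le Ct,\qquad\|x\|\le Ct^{-\kappa}.$$

Here $C$ does not depend on $C_1,C_2,C_3$. For $C_2\ge C$ both $y$ and $w'+w''$ are nonnegative, and

$$s=A^ky+D^k(w'+w'')+(C_1t^{-\kappa}x_0+x).$$

For large $C_1$ the last term lies in $\operatorname{pos}D$, and it can be generated at reduced cost $O(t^{-\kappa})$. Together with $e\le\beta$, this proves the bound on $e$.

If $\theta(f)\le1$, then splitting $\Lambda$ into dyadic layers and using (1.4) gives

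$$0\le E(z)\le C\theta(f)+C\sum_{j\ge0}2^{-j\kappa}\min\{1,2^j\theta(f)\}\le C\theta(f)^\kappa .$$

If $\theta(f)>1$, then $E(z)\le\beta$ suffices. ∎

Lemmas 3.3 and 3.4, together with $\|Q-\hat Q\|_\infty\le\beta$, give the following result.

**Proposition 3.5.** *In each of the following cases there is a convex $\hat v$, independent of $f$, such that $\hat Q(z)=\mathbb E_\omega[\hat v(\omega-z)]$ has the stated property.*

(i) *For every real $W$, $\|Q-\hat Q\|_\infty\to0$ as $\theta(f)\to0$.*

(ii) *If $r_k\le1$ for all $k$, then $\|Q-\hat Q\|_\infty\le C\theta(f)$.*

(iii) *If $\kappa\in(0,1)$ and $\pi_kA^k$ has type $\kappa$ whenever $r_k\ge2$, then $\|Q-\hat Q\|_\infty\le C\theta(f)^\kappa$. The function $\hat v$ does not depend on $\kappa$.*

## 4. Nonconvexity at resonant scales

We now show that excess two can destroy convexity. Section 4.1 exhibits a planar covering problem whose mean value is not convex in the right-hand side. Section 4.2 shows that model (1.3) reproduces this problem at suitable scales.

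### 4.1. A planar covering problem

Let $M\in\mathbb R^{2\times2}$ be nonsingular with positive entries. For a positive vector $b\in\mathbb R^2$ put

$$P(b):=\{\zeta\in\mathbb R^2_+:M\zeta\le b\}.$$

Given a lattice $G\subset\mathbb R^2$, let $\psi_b(p)$ be the $\ell_1$-distance from $p$ to $P(b)+G$. Let $\Psi(b)$ be the mean of $\psi_b$ over $\mathbb R^2/G$.

**Lemma 4.1.** *There are a lattice $G$ and positive vectors $b',b''$, with midpoint $\bar b$, such that $\Psi(\bar b)>\Psi(b')=\Psi(b'')$.*

*Proof.* Let $b^0:=M\mathbf 1$. Then $P(b^0)$ is a quadrilateral with opposite vertices $0$ and $\mathbf 1$. The midpoints $p_1,\dots,p_4$ of its edges are the vertices of a parallelogram $\Pi$. Let $G$ be the lattice generated by the sides of $\Pi$. All $p_i$ are congruent modulo $G$, and $\Pi+G=\mathbb R^2$.

Apart from its vertices, $\Pi$ lies in the interior of $P(b^0)$. Every point of $p_1+G$ lies in one of the four cones $p_i-\mathbb R_+(\Pi-p_i)$, as is clear in coordinates where $\Pi=[0,1]^2$. On the $i$th cone, the inequality of the $i$th edge is violated everywhere except at $p_i$. Thus $p_1,\dots,p_4$ are the only points of $p_1+G$ in $P(b^0)$.

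Let $V$ be a small open disk around $0$, and let $a\in\mathbb R^2$ be positive and sufficiently small. We determine which points of $\mathbb R^2/G$ are not covered by $P(b^0-a)$. Points outside $p_1+V$ have representatives in a fixed compact subset of $\operatorname{int}P(b^0)$, so they are covered.

For $w\in V$, the only representatives of $p_1+w$ that can lie in $P(b^0-a)$ are the four points $p_i+w$. The point $p_i+w$ satisfies all inequalities except possibly the $i$th. Therefore $p_1+w$ is uncovered if and only if $w<0$ and $Mw>-a$ componentwise. That is, the uncovered set is exactly $p_1-\operatorname{int}P(a)$.

On this hole, $\psi_{b^0-a}$ is the $\ell_1$-distance to its boundary. With $\mathcal B_1$ the closed $\ell_1$-unit ball, we obtain

$$\Psi(b^0-a)=\frac{\operatorname{vol}_3Z(a)}{\det G},\qquad Z(a):=\{(\zeta,\rho):\rho\ge0,\ \zeta+\rho\mathcal B_1\subset P(a)\}.$$

Each $Z(a)$ is a three-dimensional convex body with base $P(a)$. We have $Z(\nu a)=\nu Z(a)$ for $\nu>0$, and

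$$Z\big(\tfrac12(a'+a'')\big)\supset\tfrac12Z(a')+\tfrac12Z(a'').$$

Choose $a'$ proportional to $b^0$, so that $P(a')$ is a quadrilateral. Choose $a''$ with $a''_1/a''_2$ so small that $P(a'')$ is a triangle. Scale both vectors so that they are sufficiently small and $Z(a')$ and $Z(a'')$ have equal volume.

The Brunn–Minkowski inequality with its equality case [16, Theorem 7.1.1] implies that the Minkowski average of two full-dimensional convex bodies of equal volume has strictly larger volume, unless they are translates. Our two bodies have bases of different shapes, so they are not translates. Hence $b'=b^0-a'$ and $b''=b^0-a''$ have the required property. ∎

### 4.2. Transfer to the recourse function

In this subsection $m,r\ge2$ and $n=m+r$. We write $\zeta(y)$ for the last two components of a vector $y$.

**Lemma 4.2.** *Let $A_*\in\mathbb R^{m\times n}$ have positive entries and nonzero $m\times m$ minors. Its columns can be ordered as $[B_*\ N_*]$ so that the first two rows of $B_*^{-1}A_*$ are nonnegative, and their last two columns form a nonsingular matrix $M$ with positive entries.*

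*Proof.* The cone $\operatorname{pos}A_*$ is pointed and full-dimensional. Take two facets that meet in a face of dimension $m-2$. Since the minors are nonzero, each facet contains exactly $m-1$ columns, and their intersection contains exactly $m-2$.

Let $B_*$ consist of these $m$ columns, with the two unshared ones first. The first two rows of $B_*^{-1}$ are inner normals of the two facets. They are therefore nonnegative on all columns and positive on those of $N_*$. Finally, $\det M\cdot\det B_*$ is, up to sign, an $m\times m$ minor of $A_*$. ∎

Fix this ordering, and let $G,b',b'',\bar b$ be given by Lemma 4.1 for this $M$. Define $U_0:\mathbb R^m\times\mathbb R^r\to\mathbb R^2$ by

$$U_0(x,\eta):=(x_1,x_2)+\zeta(\eta).$$

**Definition 4.3.** For $0<\varepsilon\le1/2$, a lattice $L\subset\mathbb R^n$ is *$\varepsilon$-resonant* if there is a linear map $U:\mathbb R^n\to\mathbb R^2$ with

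$$\|U-U_0\|<\varepsilon,\qquad UL\subset G,\qquad\sup_{p\in U^{-1}G}\operatorname{dist}(p,L)<\varepsilon .$$

Resonance is an open condition, since $Ug^{-1}$ serves for $gL$ when $g$ is near the identity. Resonant lattices exist with arbitrarily small covolume: combine a fine lattice in $\ker U_0$ with preimages under $U_0$ of a basis of $G$.

**Proposition 4.4.** *Let $A_*$ be as in Lemma 4.2. There are $\varepsilon\in(0,1/2]$ and $c>0$ with the following property. Suppose that*

- *$\|A-A_*\|<\varepsilon$, $t\ge1/\varepsilon$, and $0<h\le1$;*
- *$L(A,t,h)$ is $\varepsilon$-resonant;*
- *$\|\omega\|_\infty\le\varepsilon t$ almost surely, and $\theta(f)\le\varepsilon$.*

*Then the recourse function of model (1.3) satisfies $\delta(Q)\ge ch$.*

*Proof.* Implied constants depend only on $A_*$ and the choices above, and $\varepsilon$ is taken sufficiently small. For $b\in\{b',b'',\bar b\}$ put

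$$s(b):=B_*(b_1,b_2,\nu,\dots,\nu)^\top,$$

where $\nu$ is a large constant. Every $\zeta^*\in P(b)$ extends to a vector $y^*\ge0$ with $A_*y^*=s(b)$ and $y^*_N=(0,\zeta^*)$. Taking a small positive $y_N^\circ$ also gives a strictly positive $y^\circ$ with $A_*y^\circ=s(b)$.

Consider vectors

$$w=\big(B^{-1}(ts(b)+a),\,0\big)+u,\qquad\|a\|_\infty\le\varepsilon t,\quad u\in[0,1)^n. \tag{4.1}$$

They satisfy $w_N/t=O(\varepsilon)$ and $Aw/t=s(b)+O(\varepsilon)$. With $S$ and $U$ from Definitions 2.1 and 4.3, we claim that

$$h^{-1}v_A(Aw)=\psi_b(-USw)+O(\sqrt\varepsilon). \tag{4.2}$$

Below, $\equiv$ denotes congruence modulo $G$.

*Upper bound in (4.2).* Write $-USw\equiv\zeta^*+x^*$, where $\zeta^*\in P(b)$ and $\|x^*\|_1=\psi_b(-USw)=O(1)$. Extend $\zeta^*$ to $y^*$ as above, and put $\tilde y:=(1-\sqrt\varepsilon)y^*+\sqrt\varepsilon\,y^\circ$. Then

$$U\big((x^*,0),\tilde y_N\big)=x^*+\zeta^*+O(\sqrt\varepsilon).$$

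The restriction of $U$ to $\mathbb R^m\times\{0\}$ has a right inverse of norm at most $2$. So there is an $x=(x^*,0)+O(\sqrt\varepsilon)$ with $Sw+(x,\tilde y_N)\in U^{-1}G$. By resonance, some $y\in\mathbb Z^n$ satisfies

$$S(y-w)=(x,\tilde y_N)+O(\varepsilon).$$

Since $h/t\le\varepsilon$, this gives $y_N/t=\tilde y_N+O(\varepsilon)$ and $Ay/t=A\tilde y+O(\varepsilon)$. Hence $y/t=\tilde y+O(\varepsilon)$. As $\tilde y\ge\sqrt\varepsilon\,y^\circ$, we have $y\ge0$. Therefore

$$v_A(Aw)\le\|A(y-w)\|_1\le h\big(\|x^*\|_1+O(\sqrt\varepsilon)\big).$$

*Lower bound in (4.2).* Let $y$ be optimal for $v_A(Aw)$, and put $(x,\eta):=S(y-w)$. The upper bound gives $x=O(1)$. Since $y\ge0$ and the entries of $A$ are bounded away from zero, also $y/t=O(1)$ and $\eta=O(1)$.

It follows that $A_*y/t=s(b)+O(\varepsilon)$. By Lemma 4.2, $M\zeta(y)/t\le b+O(\varepsilon)$. Since $b$ is positive, $\zeta(y)/t$ is within $O(\varepsilon)$ of $P(b)$. Because $USy\in G$,

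$$-USw\equiv U(x,\eta)=(x_1,x_2)+\zeta(y)/t+O(\varepsilon).$$

Thus $\psi_b(-USw)\le\|x\|_1+O(\varepsilon)$, which completes the proof of (4.2).

*Averaging.* Let $u$ be uniform on $[0,1)^n$ and independent of $\omega$. The map $US$ induces a continuous surjective homomorphism from $\mathbb R^n/\mathbb Z^n$ to $\mathbb R^2/G$. So for fixed $a$ in (4.1), the point $-USw$ is uniform on $\mathbb R^2/G$. Taking $a=\omega$ in (4.2), we find

$$\mathbb E\,v_A(ts(b)+\omega+Au)=h\big(\Psi(b)+O(\sqrt\varepsilon)\big).$$

By (4.2), $v_A=O(h)$ at all the points involved, including those with $u=0$. By (1.4), deleting $Au$ therefore changes the expectation by $O(h\theta(f))$. We conclude that

$$Q(-ts(b))=h\big(\Psi(b)+O(\sqrt\varepsilon)\big),\qquad b\in\{b',b'',\bar b\}.$$

The point $s(\bar b)$ is the midpoint of $s(b')$ and $s(b'')$. Put $\gamma:=\Psi(\bar b)-\Psi(b')>0$. For small $\varepsilon$, the function $Q$ violates midpoint convexity at these three points by at least $\gamma h/2$. Every convex function differs from $Q$ by at least $\gamma h/4$ at one of them. ∎

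## 5. The optimal error exponent

We can now prove the main results, beginning with the upper bound for general models.

**Theorem 5.1.** *Let $m\ge2$ and fix $D\in\mathbb R^{m\times n_3}$. For almost every $A\in\mathbb R^{m\times n_2}$ the following holds. For every $q$ such that (A1) and (A2) are satisfied, there is a convex $\hat v$ for which $\hat Q(z)=\mathbb E_\omega[\hat v(\omega-z)]$ obeys*

$$\|Q-\hat Q\|_\infty\le C_\kappa\,\theta(f)^\kappa$$

*for all $0<\kappa<2/m$ and all $f$ satisfying (A3). The constant $C_\kappa$ does not depend on $f$.*

*Proof.* There are finitely many pairs $(A',D')$ of column submatrices of $A$ and $D$. For each pair, fix a surjection $\pi:\mathbb R^m\to\mathbb R^{m'}$ whose kernel is the column space of $D'$. The map $A\mapsto\pi A'$ is linear and surjective, so preimages of null sets are null.

Hence, for almost every $A$, each matrix $\pi A'$ with $m'\ge1$ rows and at least $m'+2$ columns is typical. By Lemma 2.4(ii) it has every type below $2/m'$, and $2/m'\ge2/m$. Matrices without rows have every type. Proposition 3.5(iii) now applies for every $q$. ∎

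For the rest of this section we consider model (1.3) with $\omega=\sigma\xi$. The random vector $\xi$ is fixed, satisfies (A3), and has finite moments of all orders. Vectors with independent normal, exponential, or uniform components are examples. We write $\delta_A(\sigma)$ for $\delta(Q)$, and recall that $\theta(f)$ is proportional to $1/\sigma$.

**Theorem 5.2.** *Let $m\ge2$. For almost every $A\in\mathbb R^{m\times(m+r)}$ with positive entries, the following hold as $\sigma\to\infty$.*

(i) *If $r=1$, then $\delta_A(\sigma)=O(1/\sigma)$.*

(ii) *If $2\le r\le m$, then*
$$\delta_A(\sigma)=\sigma^{-r/m+o(1)}.$$

(iii) *If $r\ge2$ and $\xi$ is bounded, then $\limsup\sigma^{r/m}\delta_A(\sigma)=\infty$.*

*In particular, the bound of Theorem 5.1 fails for $\kappa\ge2/m$, whichever convex approximation is used.*

*Proof.* The dual region of (1.3) is $\{\lambda:\lambda A\le0,\ \|\lambda\|_\infty\le1\}$. Its vertex $\lambda=0$ has cone $\operatorname{pos}A$ and excess $r$.

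At any other vertex $\lambda_k$, the set $\mathcal J$ of coordinates equal to $\pm1$ is nonempty, and $m_k=m-|\mathcal J|$. If $r_k\ge1$, then $\lambda_k$ annihilates $m_k+1$ columns of $A$. On these columns, the rows outside $\mathcal J$ and a signed sum of the rows in $\mathcal J$ form a singular square matrix. So $A$ is a zero of one of finitely many nonzero polynomials.

Call $A$ *regular* if none of these polynomials vanishes. The regular matrices form an open set of full measure, and for them all nonzero vertices have excess zero. Let $A$ be regular and typical. Proposition 3.5(ii) gives (i). Proposition 3.5(iii) and Lemma 2.4(ii) give the upper bound in (ii).

For the lower bounds, apply Proposition 4.4 with $A_*=A$ to obtain $\varepsilon$ and $c$. Choose $h_0$ such that $|\det B|h_0^{-m}$ is the covolume of an $\varepsilon$-resonant lattice.

Fix $\alpha>0$, and let $\omega'$ be $\omega$ conditioned on the event $\|\omega\|_\infty\le\sigma^{1+\alpha}$. The function $v_A$ is $1$-Lipschitz for the $\ell_1$-norm. So replacing $\omega$ by $\omega'$ changes $Q$ uniformly by at most

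$$\mathbb E\big[(\|\omega\|_1+m\sigma^{1+\alpha})\,\mathbb 1\{\|\xi\|_\infty>\sigma^\alpha\}\big].$$

By the moment assumption, this is $O(\sigma^{-j})$ for every $j$.

Restricting a one-dimensional pdf to an interval, without renormalizing, does not increase its total variation. Hence the pdf $f'$ of $\omega'$ satisfies $\theta(f')\le2\theta(f)\le\varepsilon$ for large $\sigma$.

Put $t_0:=\sigma^{1+\alpha}/\varepsilon$. By Lemma 2.4(i), for all large $\sigma$ the lattice $L(A,t,h_0t^{-r/m})$ is $\varepsilon$-resonant for some $t\in[t_0,t_0^{1+\alpha}]$. Applying Proposition 4.4 to $\omega'$ gives

$$\delta_A(\sigma)\ge c\,h_0\big(\sigma^{1+\alpha}/\varepsilon\big)^{-(1+\alpha)r/m}-O(\sigma^{-j}).$$

Since $\alpha$ and $j$ are arbitrary, (ii) follows.

For (iii), suppose that $\|\xi\|_\infty\le R$. At each large resonant value of $t$, take $\sigma=\varepsilon t/R$. Proposition 4.4 gives

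$$\sigma^{r/m}\delta_A(\sigma)\ge c\,h_0(\varepsilon/R)^{r/m}.$$

Resonant lattices exist with arbitrarily small covolume, so $h_0$ can be taken arbitrarily large while $c$ and $\varepsilon$ stay fixed. The final assertion follows from (iii) with $r=2$. ∎

**Example 5.3.** Constant shifts do not suffice in Theorem 5.2(i). Let $r=1$, let $A$ be positive and typical, and let $\xi$ be uniform on $[-1,1]^m$. Consider $\hat v(s)=\max_k\{\lambda_ks+\Gamma_k\}$ with arbitrary fixed constants $\Gamma_k$.

Deep inside $\operatorname{pos}A$, the function $\hat v$ equals a constant $\Gamma$, while $v_A$ tends to zero by Lemma 3.4(iii). So the error is at least $|\Gamma|$ for every $\sigma$, and we may suppose that $\Gamma=0$.

Take $z=-\nu\sigma A\mathbf 1$ with $\nu$ large and fixed, so that $\hat Q(z)=0$ for $\sigma\ge1$. Only $O(\sigma^{m+1})$ points $Ay$ with $y\in\mathbb Z_+^{m+1}$ are within distance one of the support of $\omega-z$. Thus

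$$\mathbb P\{v_A(\omega-z)\le\rho\}\le C\sigma\rho^m,\qquad 0<\rho\le1.$$

Taking $\rho$ a small multiple of $\sigma^{-1/m}$ gives $\|Q-\hat Q\|_\infty\ge c\,\sigma^{-1/m}$.

**Remark 5.4.** The lower bound in Theorem 5.2(ii) needs only $O(\log\sigma)$ digits of $A$. An optimal solution of (1.3) has norm $O(\|s\|)$, so for $A'$ near $A$,

$$|v_A(s)-v_{A'}(s)|\le C\|A-A'\|\,\|s\|.$$

The violation of convexity found above occurs at points of norm $\sigma^{1+o(1)}$. Hence, for fixed $\alpha>0$, we have $\delta_{A'}(\sigma)\ge\sigma^{-r/m-o(1)}$ uniformly over all $A'$ with $\|A'-A\|\le\sigma^{-1-r/m-\alpha}$. This includes rational roundings of $A$.

Our last theorem describes matrices that an almost-everywhere statement may miss.

**Theorem 5.5.** *Let $m,r\ge2$ and let $\xi$ be bounded. Let $\mathcal A$ be a nonempty open set of $m\times(m+r)$ matrices with positive entries.*

(i) *If $r<m$, then some $A\in\mathcal A$ with algebraic entries satisfies $c\,\sigma^{-r/m}\le\delta_A(\sigma)\le C\sigma^{-r/m}$ for all large $\sigma$.*

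(ii) *There is a $c>0$ such that, for every large $\sigma$, the inequality $\delta_A(\sigma)\ge c$ holds on a nonempty open subset of $\mathcal A$. In particular, it holds for a rational matrix.*

(iii) *For every positive function $\rho$ with $\rho(\sigma)\to0$, the set of $A\in\mathcal A$ with $\limsup\delta_A(\sigma)/\rho(\sigma)=\infty$ is residual in $\mathcal A$.*

*Proof.* Let $\|\xi\|_\infty\le R$. Choose a regular and typical $A_*\in\mathcal A$, and take $\varepsilon$ from Proposition 4.4. By Lemma 2.4(i), there are $h\le1$ and an arbitrarily large $t$ such that $L_*:=L(A_*,t,h)$ is $\varepsilon/4$-resonant.

(i) Let $X_*$ be the nonsingular matrix of the map $y\mapsto(A_*y,y_N)$. Take a totally real number field of degree $n$. Its image under its $n$ real embeddings is dense in $\mathbb R^n$. So it has a basis over $\mathbb Q$ whose matrix $X$ of conjugates is as close to $X_*$ as we wish.

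Let $A$ consist of the first $m$ rows of $X$, and let $X'$ consist of the others. Then $A\in\mathcal A$ is regular and $\|A-A_*\|<\varepsilon$. Moreover, $y_N=M_1Ay+M_2X'y$ for matrices $M_1$ close to $0$ and $M_2$ close to $I_r$. For $\tau\ge0$,

$$L(A,te^{\tau/r},he^{-\tau/m})=\begin{pmatrix}I_m/h&0\\ e^{-\tau/m-\tau/r}M_1/t&M_2/t\end{pmatrix}g_\tau X\mathbb Z^n. \tag{5.1}$$

By Dirichlet's unit theorem for orders, the stabilizer of $X\mathbb Z^n$ is cocompact in the group of positive diagonal matrices of determinant one. Thus $g_\tau$ acts on the orbit of $X\mathbb Z^n$ as a translation on a compact abelian group. This has two consequences.

First, the lattices (5.1) have bounded covering radius. As in Lemma 2.4(ii), $A$ then has type $r/m$, and Proposition 3.5(iii) gives the upper bound.

Second, fix any neighborhood of the identity. The times $\tau\ge0$ at which $g_\tau X\mathbb Z^n=gX\mathbb Z^n$ for some $g$ in this neighborhood have bounded gaps. If the neighborhood and $X-X_*$ are small enough, then at these times (5.1) is close to $L_*$, and hence $\varepsilon$-resonant. For every large $\sigma$, one such time satisfies $R\sigma/\varepsilon\le te^{\tau/r}\le C\sigma$. Proposition 4.4 gives the lower bound.

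(ii) Let $U(x,\eta)=U_1x+U_2\eta$ witness the resonance of $L_*$. Since $U_1$ has a right inverse of norm at most $2$ and $\|U_2\|\le3/2$, there is a matrix $V$ with $U_1V=U_2$ and $\|V\|\le3$. For $t'\ge t$ define

$$A'y:=A_*y+h\Big(\frac1t-\frac1{t'}\Big)Vy_N,\qquad g(x,\eta):=\Big(x+\Big(1-\frac t{t'}\Big)V\eta,\ \frac t{t'}\eta\Big).$$

Then $L(A',t',h)=gL_*$, $Ug=U$, and $\|g\|\le4$. The invertible map $g$ takes $U^{-1}G$ onto itself, so $gL_*$ is $\varepsilon$-resonant.

We have $\|A'-A_*\|\le3/t$. If $t$ was chosen large, then $A'\in\mathcal A$ and $\|A'-A_*\|<\varepsilon$ for all $t'\ge t$. For fixed $t'$, these properties and resonance persist in a neighborhood of $A'$. Given a large $\sigma$, take $t'=R\sigma/\varepsilon$. Proposition 4.4 gives $\delta_A(\sigma)\ge ch$ throughout this neighborhood, and $h$ does not depend on $\sigma$.

(iii) Apply (ii) to every nonempty open subset of $\mathcal A$. It follows that, for each $j\in\mathbb N$, the matrices with $\delta_A(\sigma)>j\rho(\sigma)$ for some $\sigma\ge j$ contain a dense open subset of $\mathcal A$. The intersection over $j$ is residual. ∎

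## 6. Discussion

The bound (1.2) expresses two facts: dispersion makes a mixed-integer recourse function nearly convex, and it does so at a linear rate. Under (A1)–(A3), the first fact holds for every real recourse matrix. The second depends on the arithmetic of the data. For almost all matrices with $m\ge2$ rows, the supremum of the exponents that can be guaranteed over all models is $2/m$. For model (1.3) with $r=2$, accuracy $\epsilon$ typically requires a standard deviation of order $\epsilon^{-m/2+o(1)}$, against $\epsilon^{-1}$ in (1.2).

The results also limit what can be achieved for rational data. The authors of [13] ask for sharper constants in (1.2). By Theorem 5.5(ii), no convex approximation has an error bound that vanishes with $\theta(f)$ and is locally uniform over rational recourse matrices. Information on denominators, or a structural restriction such as that of Proposition 3.5(ii), is indispensable.

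Our lower bounds rely on dual degeneracy. For fixed $W$, cost vectors outside finitely many hyperplanes give excess zero at all vertices, and then a linear bound holds. Degeneracy is built into models such as (1.3), however, where only deviations from a target are penalized. It persists when the activities are also charged for their content $Ay$ at a price vector $\lambda$ with $\|\lambda\|_\infty<1$.

Several questions remain open. We have not identified the factor $\sigma^{o(1)}$ in Theorem 5.2(ii), and for $r>m$ our upper and lower bounds do not match. We also make no claim that the convex shifts of Lemma 3.4(ii) can be computed efficiently.
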